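# Obstructions to the superposition of phase resets in analytic oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase response curve (PRC) predicts the effect of a pulse train by composing the resets due to single pulses. We ask which limit-cycle oscillators obey this superposition principle exactly for small pulses, assuming that the equations are real analytic and that a pulse acts as the flow of an analytic vector field. Superposition is impossible if the cycle can be contracted within the set of states connected to it by pulses and free motion. This excludes every oscillator on the plane with additive pulses, and every single-compartment neuron with Hodgkin–Huxley-type gating under current pulses, at all parameter values. In dimension $N$, any violation appears in a train of $\max(2,\lceil N/2\rceil)$ pulses, and this number is optimal. Exact superposition does occur in other systems, even with arbitrarily slow relaxation. However, if the kicked variable enters linearly through finitely many functions whose span contains no sinusoid, superposition of two additive pulses forces the PRC to be a constant plus a single harmonic. For polynomial equations, only the constant and the quadratic integrate-and-fire shapes remain.

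## I. Introduction

Models of pulse-coupled oscillators usually assume that each pulse resets the phase according to the PRC, whatever pulses came before [1]. This assumption has been tested in recorded and in simulated neurons [2,3]. Krishnan, Bazhenov and Pikovsky [4] introduced a correction $\Delta$ that measures its failure for two pulses. They found that $\Delta$ is generally of second order in the pulse strengths and decays with the amplitude relaxation time. In their simulations the correction was pronounced for two Hodgkin–Huxley models, while superposition was accurate for the Wang–Buzsáki model.

Later work has shown how to compute such corrections. Phase–amplitude coordinates give systematic expansions near the cycle [5,6], and Klinshov et al. [7] obtained the second-order correction for trains of any length in planar systems. These expansions leave open whether the correction can cancel altogether. For example, could one choose the channels and kinetics of a neuron so that it responds to small pulses exactly as a phase oscillator does? And if pairs of pulses superpose, must longer trains do so?

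Here we answer both questions for analytic models. In Sec. II we find the number of pulses needed to test superposition, and we derive a topological obstruction to it. Topology entered the theory of resetting through the phase singularities of Winfree and Guckenheimer [1,8], which concern stimuli strong enough to reach the phaseless set. The present obstruction applies to arbitrarily weak pulses, although no fixed order of expansion detects it in general. In Sec. III we construct oscillators that obey superposition and classify their PRCs for a broad class of equations. Neurons are treated in Sec. IV. The tools of Sec. II come from geometric control theory: the orbit theorem [9], Krener's rank argument [10], and the continuation of local equivalences used by Krener and Sussmann [11].

## II. Pulse trains and the superposition principle

### A. Definitions

An *oscillator* is a real analytic system $\dot x=f(x)$ on an $N$-dimensional manifold $D$, with an exponentially stable limit cycle $\gamma(\varphi)$ of frequency $\omega=2\pi/T$. Its flow is $U_t$. A pulse of strength $\varepsilon$ acts as the time-$\varepsilon$ flow $K_\varepsilon$ of an analytic vector field $g$. Pulses are *additive* if $x=(v,w)$ and $K_\varepsilon(v,w)=(v+\varepsilon,w)$.

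The asymptotic phase $\Theta$ is analytic in the basin of the cycle. Indeed, on a section through $\gamma(0)$ with return map $\Pi$ and return time $t_R$, we have $\Theta=\omega\sum_{j\ge0}(T-t_R\circ\Pi^j)$. This series converges uniformly on a complex neighborhood where $\Pi$ contracts, and the flow extends $\Theta$ to the basin.

The one-pulse map and the linear PRC are
$$
P_\varepsilon(\varphi)=\Theta(K_\varepsilon\gamma(\varphi)),\qquad Z(\varphi)=\partial_\varepsilon P_\varepsilon(\varphi)\big|_{\varepsilon=0}.
$$
We write $\bar P_\varepsilon$ for the flow of $d\varphi/d\varepsilon=Z(\varphi)$ on the circle, and $R_\tau$ for the rotation by $\omega\tau$. The correction for $n$ pulses is
$$
\Delta_n=\Theta\big(K_{\varepsilon_n}U_{\tau_{n-1}}\cdots U_{\tau_1}K_{\varepsilon_1}\gamma(\varphi)\big)-P_{\varepsilon_n}R_{\tau_{n-1}}\cdots R_{\tau_1}P_{\varepsilon_1}(\varphi). \tag{1}
$$
Thus $\Delta_2$ is the correction $\Delta$ of Ref. [4]. The oscillator *obeys superposition* if, for every $n$, $\Delta_n\equiv0$ for small pulse strengths.

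For small strengths $\Delta_n$ is analytic in all its arguments. If it does not vanish identically, it is therefore nonzero for almost all phases, intervals and small strengths. Setting a strength to zero shows that $\Delta_{n+1}\equiv0$ implies $\Delta_n\equiv0$.

At $\tau_1=0$ we have $\Delta_2=P_{\varepsilon_1+\varepsilon_2}-P_{\varepsilon_2}P_{\varepsilon_1}$, so
$$
\partial_\varepsilon P_\varepsilon-Z(P_\varepsilon)=\partial_{\varepsilon_2}\Delta_2\big|_{\varepsilon_1=\varepsilon,\ \varepsilon_2=0,\ \tau_1=0}. \tag{2}
$$
In particular, $\Delta_2\equiv0$ implies $P_\varepsilon=\bar P_\varepsilon$ for small $\varepsilon$.

The *leaf* of a point is the set reached from it by concatenating flows of $f$ and $g$, with times of either sign. Let $\mathcal L(x)$ be the span at $x$ of $f$, $g$ and their iterated Lie brackets. We use the analytic orbit theorem [9] in the following form:

*The leaves are immersed analytic submanifolds, and they are the maximal connected integral manifolds of $\mathcal L$. A smooth map into $D$ with values in a leaf is smooth as a map into that leaf.*

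Leaves always carry their manifold topology. We denote the leaf of the cycle by $M$, and its dimension by $d\le N$. Let $M_0$ be the connected component containing $\gamma$ of the part of $M$ that lies in the basin.

### B. Number of pulses needed for a test

**Theorem 1.** *The following are equivalent:*

1. *$\Delta_n\equiv0$ for $n=\max(2,\lceil d/2\rceil)$;*
2. *$g\cdot\nabla\Theta=Z(\Theta)$ on $M_0$;*
3. *the oscillator obeys superposition.*

*Moreover, for every $N\ge5$ and every analytic function $Z$ on the circle, there is an $N$-dimensional oscillator with PRC $Z$ whose first nonzero correction is $\Delta_{\lceil N/2\rceil}$.*

Pairs of pulses are therefore a conclusive test in dimensions up to four, and in no higher dimension.

*Proof.* We first recall Krener's argument [10]. Let $x\in M$. For $t$ in a small cube about $0\in\mathbb R^k$, let $\Phi_t$ be the composition of $k$ alternating flows of $f$ and $g$ with times $t_1,\dots,t_k$, starting with a field that is nonzero at $x$. Let $d_k$ be the maximal rank of $t\mapsto\Phi_t(x)$. We claim that
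$$
d_k=\min(k,d). \tag{3}
$$
Clearly $d_1=1$, $d_k\le d_{k+1}$, and $d_k\le\min(k,d)$. Near a point of maximal rank, the image is a $d_k$-dimensional submanifold to which the $k$th field is tangent. If $d_{k+1}=d_k$, the other field is tangent to it too. Then all brackets are tangent, so $d_k=d$. This proves (3).

Assume statement 1. Then $P=\bar P$. Let $\bar\Phi_t$ be the circle map obtained from $\Phi_t$ by replacing $U$ with $R$ and $K$ with $\bar P$. Take $x=\gamma(0)$ and $k=2n$, starting with $f$. By assumption
$$
\Theta(\Phi_t x)=\bar\Phi_t(0),
$$
and by analyticity this holds for small times of either sign. Differentiation in $t_{2n}$ gives $g\cdot\nabla\Theta=Z(\Theta)$ at the points $\Phi_tx$. By (3), these points cover an open subset of $M_0$. Analyticity gives statement 2.

Assume statement 2. A train of small pulses keeps the state in $M_0$. There each pulse changes $\Theta$ by the map $\bar P_\varepsilon$, and each free interval changes it by $R_\tau$. This gives statement 3, which contains statement 1.

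For the last assertion, let $k\ge2$ and consider on $\mathbb R^{2k}\times S^1$ the system
$$
\dot a_j=-ja_j,\qquad\dot\varphi=\omega,\qquad g=\sum_{j=1}^{2k}\partial_{a_j}+\big(Z(\varphi)+H(a)\big)\partial_\varphi,
$$
where $H(a)=\det[a_{i+j-1}-a_{i+j}]_{i,j=1}^k$. Here $\Theta=\varphi$, and $H$ is constant during a pulse. A small nonzero pulse therefore acts on the phase by $\bar P_\varepsilon$ exactly when $H=0$ at its arrival.

After $l$ pulses at times $t_r$, we have $a_j=\sum_{r\le l}\varepsilon_rq_r^{\,j}$ with $q_r=e^{-(t-t_r)}$. The matrix defining $H$ then has entries
$$
\sum_{r\le l}\varepsilon_rq_r(1-q_r)\,q_r^{\,i-1}q_r^{\,j-1}.
$$
As in Prony's method, its rank is at most $l$. Hence $H=0$ when each of the first $k$ pulses arrives, so the PRC is $Z$ and $\Delta_k\equiv0$. When the next pulse arrives,
$$
H=\prod_{r\le k}\varepsilon_rq_r(1-q_r)\prod_{r<s\le k}(q_r-q_s)^2 .
$$
This is nonzero for nonzero pulses at distinct times, so $\Delta_{k+1}\not\equiv0$. This settles $N=2k+1$. Adding an uncoupled decaying variable settles $N=2k+2$. ∎

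### C. A topological obstruction

Superposition concerns only a small neighborhood of the cycle. Nevertheless, it constrains the whole leaf, including the part outside the basin.

**Theorem 2.** *If an oscillator obeys superposition, its cycle has infinite order in the fundamental group of $M$. In particular, if the cycle is contractible in $M$, then $\Delta_n\not\equiv0$ for all $n\ge\max(2,\lceil N/2\rceil)$.*

*Proof.* We drive the oscillator and its phase model together. On $D\times S^1$ consider the fields
$$
\hat f=(f,\omega),\qquad\hat g=(g,Z).
$$
Let $\hat M$ be their leaf through $(\gamma(0),0)$, and let $\pi:\hat M\to M$ be the projection. Flows on the circle exist for all times, so concatenations of flows in $M$ lift to $\hat M$, and $\pi$ is onto.

By Theorem 1, both fields are tangent to the graph of $\Theta$ over $M_0$, so $\dim\hat M\le d$. Their brackets project onto those of $f$ and $g$, so $\dim\hat M=d$.

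Next we show that $\pi$ is a covering. Fix $x\in M$. By (3), there is $t^*\in\mathbb R^d$ at which $t\mapsto\Phi_t(x)$ has rank $d$. Thus $t\mapsto\Phi_{t^*}^{-1}\Phi_t(x)$ maps a ball about $t^*$ diffeomorphically onto a neighborhood $\mathcal U$ of $x$ in $M$. For each $\varphi$ with $(x,\varphi)\in\hat M$, the formula
$$
\Phi_{t^*}^{-1}\Phi_t(x)\longmapsto\big(\Phi_{t^*}^{-1}\Phi_t(x),\ \bar\Phi_{t^*}^{-1}\bar\Phi_t(\varphi)\big)
$$
defines a smooth section of $\pi$ over all of $\mathcal U$. The images of these sections are open, because the dimensions agree. They are disjoint, because the circle maps are bijections. They exhaust $\pi^{-1}(\mathcal U)$, because the flows can be run backward. So $\pi$ is a covering.

The loop $\varphi\mapsto(\gamma(\varphi),\varphi)$ is a trajectory of $\hat f$, and so is a lift of the cycle. If the cycle traversed $m\ge1$ times were contractible in $M$, its lift would be contractible in $\hat M$. But that lift winds $m$ times around the factor $S^1$, a contradiction. The second assertion follows from Theorem 1. ∎

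### D. Example: planar oscillators

**Corollary 1.** *Let $D\subset\mathbb R^2$ contain the closed region $\Omega$ bounded by the cycle, and suppose that $g$ has no zero in $\Omega$. Then $\Delta_2\not\equiv0$. This applies to every oscillator on $\mathbb R^2$ with additive pulses.*

*Proof.* If $d=1$, the cycle is a periodic orbit of $g$ and encloses a zero of $g$. Hence $d=2$ and $M$ is open. The set $\Omega\setminus M$ is compact. It is invariant under $g$, since its trajectories cannot cross $\gamma\subset M$. If it were nonempty, the Poincaré–Bendixson theorem would give a zero or a periodic orbit of $g$ in it, and thus a zero in $\Omega$. So $\Omega\subset M$, and Theorem 2 applies. ∎

The condition on $g$ is needed. For the Stuart–Landau oscillator, pulses that rotate the plane about the origin superpose exactly.

Corollary 1 cannot be obtained from an expansion to a fixed order. In Appendix A we construct, for every $k$ and every relaxation rate, an oscillator on $\mathbb R^2$ with additive pulses and $\Delta_n=O(|\varepsilon|^{k+1})$ for each $n$. A variant of the construction shows that the corollary fails for $C^\infty$ equations.

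## III. Oscillators that obey superposition

In this section $D=\mathbb R\times W$ and pulses are additive. We write $\gamma=(v(\varphi),w(\varphi))$ and $\mathbf Z=\nabla\Theta(\gamma(\varphi))$, so that $Z$ is the $v$-component of $\mathbf Z$. A prime on $P$ or $\bar P$ denotes the derivative with respect to the phase.

### A. Example: an oscillator on a cylinder

Given any analytic $Z$ and any $\mu>0$, consider on $\mathbb R\times S^1$ the system
$$
\dot v=-\mu v,\qquad\dot\psi=\frac{\omega}{\bar P_v'(\psi)}+\mu vZ(\psi). \tag{4}
$$
Every scalar flow satisfies
$$
\bar P_v'(\psi)\,Z(\psi)=Z(\bar P_v(\psi)). \tag{5}
$$
It follows that $\bar P_v(\psi)$ grows at the constant rate $\omega$, so it is the asymptotic phase. Since $\bar P_{v+\varepsilon}=\bar P_\varepsilon\bar P_v$, the oscillator has PRC $Z$ and obeys superposition, however slowly the amplitude $v$ relaxes.

Thus superposition by itself places no restriction on the PRC. A restriction appears when the dependence of the equations on $v$ is of the kind used in modeling. To find it, we apply two opposite pulses in quick succession.

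### B. A pair of opposite pulses

Let $\Delta_\pm(\varphi,\varepsilon,\tau)$ be $\Delta_2$ for strengths $\varepsilon,-\varepsilon$ and interval $\tau$. At $\tau=0$ the state returns to $\gamma(\varphi)$, and (1) gives
$$
\partial_\tau\Delta_\pm=\mathbf Z\cdot f(v+\varepsilon,w)-\omega P'_{-\varepsilon}(P_\varepsilon),\qquad
\partial_\varphi\Delta_\pm=1-P'_{-\varepsilon}(P_\varepsilon)\,P'_\varepsilon .
$$
Eliminating $P'_{-\varepsilon}$, we obtain the exact identity
$$
\mathbf Z\cdot f(v+\varepsilon,w)-\frac{\omega}{P'_\varepsilon}
=\Big(\partial_\tau-\frac{\omega}{P'_\varepsilon}\,\partial_\varphi\Big)\Delta_\pm\Big|_{\tau=0}. \tag{6}
$$

Its second-order term constrains the leading correction studied in [4,7]. Write $\Delta_2=\varepsilon_1\varepsilon_2C(\varphi,\tau)+O(|\varepsilon|^3)$. By (2),
$$
P_\varepsilon=\varphi+\varepsilon Z+\tfrac12\varepsilon^2\big(ZZ'+C(\varphi,0)\big)+O(\varepsilon^3).
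$$
The coefficient of $\varepsilon^2$ in (6) then gives
$$
(2\partial_\tau-\omega\partial_\varphi)\,C\big|_{\tau=0}=\omega(Z'^2-ZZ'')-\mathbf Z\cdot\partial_v^2f. \tag{7}
$$
For the Stuart–Landau oscillator, Ref. [4] gives $C=(1+\alpha^2/\mu^2)e^{-2\mu\tau}\cos\varphi\sin(\varphi+\tau)$. Both sides of (7) then equal $(1+\alpha^2/\mu^2)(1-2\mu\sin2\varphi)$.

Consider also a planar model in which $\dot w=G(v,w)$ is affine in $v$ with $G_v\ne0$, such as the FitzHugh–Nagumo model. At the maximum and the minimum of $w$ we have $Z\dot v=\omega$ and $\ddot w=G_v\dot v$, so $Z$ changes sign (for the general planar case see [12]). At a zero of $Z$, the adjoint equation $\omega\mathbf Z'=-Df^{\,T}\mathbf Z$ and the relation $\mathbf Z\cdot f=\omega$ give $Z'=-G_v/\dot w$. There the right side of (7) equals $\omega(G_v/\dot w)^2>0$. In these models the second-order correction can never cancel.

### C. Separable and polynomial models

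We call the equations *separable* if
$$
f(v,w)=\sum_{j=1}^{l}p_j(v)X_j(w)
$$
with analytic $p_j$ and $X_j$, and we let $\mathcal P$ be the span of the $p_j$. Polynomial systems and the usual conductance-based models have this form.

**Theorem 3.** *Suppose that pulses are additive, the equations are separable, and $\mathcal P$ contains no function $\cos\nu v$ with $\nu>0$. If $\Delta_2\equiv0$, then either $Z$ is constant or*
$$
Z(\varphi)=A+B\cos m(\varphi-\varphi_*),\qquad|A|\le|B|,\quad m\in\mathbb N. \tag{8}
$$
*Conversely, each of these functions is the PRC of an oscillator in this class that obeys superposition.*

Here two pulses suffice in every dimension. The proof uses the standard conversion of a phase model into an integrate-and-fire model [13]. If $Z(\varphi_0)\ne0$, put
$$
\theta(u)=\bar P_u(\varphi_0),\qquad Q(u)=\frac{\omega}{Z(\theta(u))},\qquad u\in\mathbb R .
$$
In the variable $u$ the phase model reads $\dot u=Q(u)$, and a pulse adds $\varepsilon$ to $u$. By (5),
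$$
\frac{\omega}{\bar P'_\varepsilon(\theta(u))}=Z(\theta(u))\,Q(u+\varepsilon). \tag{9}
$$
The following lemma is proved in Appendix B.

**Lemma 1.** *Suppose that $Q$ satisfies a nontrivial homogeneous linear differential equation with constant coefficients. Then one of the following holds:*

- *(i) $Z$ has no zero, and $Q$ is a periodic trigonometric polynomial;*
- *(ii) $Q$ is a polynomial of degree two, and $Z$ has the form (8) with $|A|=|B|$;*
- *(iii) $Q=ae^{ku}+b+ce^{-ku}$ with $k>0$ and $ac\ne0$, and $Z$ has the form (8) with $|A|<|B|$.*

*Proof of Theorem 3.* We may assume $Z\not\equiv0$. Since $\Delta_2\equiv0$, we have $P=\bar P$, and the right side of (6) vanishes. Put $h(u)=u-v(\theta(u))$. With $V=v(\theta(u))+\varepsilon$, Eqs. (6) and (9) give
$$
Q\big(V+h(u)\big)=\frac{\mathbf Z(\theta(u))\cdot f\big(V,w(\theta(u))\big)}{Z(\theta(u))}. \tag{10}
$$
By analyticity this holds for all real $V$.

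The variable $v$ is bounded on the cycle, so $h$ maps $\mathbb R$ onto $\mathbb R$. Hence *every* translate of $Q$ lies in the finite-dimensional space $\mathcal P$. We now use the classical argument for Levi-Civita's functional equation [14]. The space $\mathcal P$ is closed under pointwise limits, so it contains all derivatives of $Q$. These derivatives are linearly dependent, and Lemma 1 applies.

Cases (ii) and (iii) give (8). In case (i), if $Q$ were not constant, the span of its translates would contain some $\cos\nu v$. This is excluded, so $Z$ is constant.

For the converse we use system (4). It is affine in $v$ when $Z$ is constant. Otherwise, (8) gives $Z'^2=m^2\big(B^2-(Z-A)^2\big)$. Since $Q'/Q=-Z'(\theta)$, this becomes
$$
Q'^2=k^2Q^2+2m^2A\omega Q-m^2\omega^2,\qquad k^2=m^2(B^2-A^2).
$$
As $Q$ is not constant, $Q'''=k^2Q'$. By (9), the function $v\mapsto1/\bar P'_v(\psi)$ satisfies the same equation when $Z(\psi)\neq0$, and by continuity for all $\psi$. So (4) is separable, with $\mathcal P$ spanned by $1,v,e^{\pm kv}$, or by $1,v,v^2$ if $k=0$. ∎

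For polynomial models we can also find the order at which superposition must fail.

**Theorem 4.** *Let pulses be additive, and let $f$ be a polynomial in $v$ of degree at most $r\ge1$. If $\Delta_2=O(|\varepsilon|^{r+2})$ for all $\varphi$ and $\tau$, then $Z$ is constant or*
$$
Z=A\big(1-\cos m(\varphi-\varphi_*)\big).
$$
*The order is sharp: every analytic $Z$ is the PRC of an oscillator of degree at most $r$ in $v$ with $\Delta_2=O(|\varepsilon|^{r+1})$.*

*Proof.* Assume $Z\not\equiv0$. Equation (2) gives $P_\varepsilon=\bar P_\varepsilon+O(\varepsilon^{r+2})$. All functions are analytic, so such estimates may be differentiated in $\varphi$ and $\tau$. Then (6) and (9) give, at $\varphi=\theta(u)$,
$$
\mathbf Z\cdot f(v+\varepsilon,w)=Z\,Q(u+\varepsilon)+O(\varepsilon^{r+2}).
$$
The left side has no term of degree $r+1$ in $\varepsilon$, so $Q^{(r+1)}\equiv0$. By Lemma 1, either $Q$ is constant or case (ii) holds.

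For sharpness, replace $1/\bar P'_v(\psi)$ in (4) by its Taylor polynomial of degree $r$ in $v$. Then $\frac{d}{dt}\bar P_v(\psi)=\omega+O(v^{r+1})$. Since $v$ decays exponentially, $\Theta=\bar P_v(\psi)+O(v^{r+1})$. Thus the PRC is $Z$, and each pulse acts on $\Theta$ by $\bar P_\varepsilon$ up to $O(|\varepsilon|^{r+1})$. ∎

For $m=1$ the exceptional curve is the PRC of the quadratic integrate-and-fire neuron [15]. It is realized by a polynomial system in $\mathbb R\times\mathbb C$:
$$
\dot v=-\mu v,\qquad
\dot\zeta=(1-|\zeta|^2)\zeta+i\zeta\Big[\omega(1-v\operatorname{Im}\zeta)+\big(\mu v+\tfrac12\omega v^2\big)(1-\operatorname{Re}\zeta)\Big].
$$
The cylinder $\zeta=e^{i\psi}$ is invariant under both the flow and the pulses. On it, $u=v-\cot(\psi/2)$ satisfies $\dot u=\omega(1+u^2)/2$. This system obeys superposition, which by Corollary 1 is impossible for additive pulses on $\mathbb R^2$.

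## IV. Neuron models

We consider single-compartment models
$$
\dot v=F(v,w),\qquad\dot w_j=\lambda_j\,(w_j^\infty-w_j), \tag{11}
$$
with $v\in\mathbb R$ and each $w_j$ in an open interval $W_j$. The function $F$ is analytic and otherwise arbitrary. The rate $\lambda_j>0$ and the steady state $w_j^\infty\in W_j$ are analytic functions of $v,w_1,\dots,w_{j-1}$. This class contains the Hodgkin–Huxley and Morris–Lecar models and the three conductance-based models of Ref. [4].

**Theorem 5.** *No exponentially stable limit cycle of (11) obeys superposition under any of the following pulses:*

- *(a) current pulses, $g=\partial_v$;*
- *(b) conductance pulses, $g=(E-v)\partial_v$, provided that no equilibrium has voltage $E$;*
- *(c) exponential synaptic currents, where $\dot v=F+y$, $\dot y=-y/\tau_s$ with $\tau_s>0$, and $g=\partial_y$.*

*In each case $\Delta_n\not\equiv0$ for $n\ge\max(2,\lceil N/2\rceil)$, where $N$ is the total number of variables.*

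The idea is that a voltage clamp can shrink the action potential continuously to a point. The next lemma shows that such a deformation stays in one leaf.

**Lemma 2.** *Let $I(s,t,x)$ be smooth and $T$-periodic in $t$, for $0\le s\le1$. Let $x_s(t)$ be $T$-periodic solutions of $\dot x=f+Ig$, continuous in $s$, none of which has a Floquet multiplier equal to $1$. Then these loops lie in one leaf and are homotopic within it.*

*Proof.* The equation is tangent to every leaf, so it defines an equation on each of them. By uniqueness, every solution stays in a leaf and solves the equation there.

Fix $s_0$, and let $M'$ be the leaf of $x_{s_0}$. For $s$ near $s_0$, the period map restricts to a smooth map into $M'$ of a neighborhood of $x_{s_0}(0)$ in $M'$. At $s_0$ its derivative at the fixed point is a restriction of the monodromy matrix, so it has no eigenvalue $1$. The implicit function theorem in $M'$ gives a branch of fixed points that is continuous in $M'$. By uniqueness in the implicit function theorem in $D$, this branch is $x_s(0)$.

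The leaf is therefore locally constant in $s$, hence constant, and $(s,t)\mapsto x_s(t)$ is continuous into it. ∎

*Proof of Theorem 5.* By Theorem 2, it suffices to contract the cycle in its leaf. Let $V(t)$ be the voltage along the cycle, and put $e=v-sV(t)$.

(a) Apply the clamp current $I=-F+s\dot V-e$, so that $\dot e=-e$. Set $v=sV(t)$ and solve the equations for $w_1,w_2,\dots$ in order. Each is a scalar linear equation with a positive periodic decay rate. It has a unique periodic solution, which is continuous in $s$. This solution is a weighted average of past values of $w_j^\infty$, so it lies in $W_j$.

The linearized equations are triangular, with multipliers $e^{-T}$ and $\exp(-\int_0^T\lambda_j\,dt)$, all less than $1$. At $s=1$ the periodic solution is the limit cycle, and at $s=0$ it is constant. Lemma 2 gives the contraction.

(b) We show that the leaves are the same as in (a). Suppose that $v\equiv E$ on some leaf. Along a free trajectory in that leaf, $w_1,w_2,\dots$ converge in turn to steady values. The limit is an equilibrium with voltage $E$, which is excluded.

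By analyticity, $v\ne E$ on a dense subset of each leaf. There $\partial_v$ is a multiple of $g$, so by continuity it is tangent to the whole leaf. Conversely, $g$ is tangent to the leaves of case (a). The two cases thus have the same spaces $\mathcal L(x)$, and so the same leaves.

(c) Now $\dot e=F+y-s\dot V$, and $I$ enters $\ddot e$ with coefficient one. Choose $I$ so that $\ddot e+2\dot e+e=0$. In the coordinates $(e,\dot e,w)$ the argument of (a) applies unchanged. ∎

In particular, under current pulses $\Delta_2\not\equiv0$ for the four-dimensional Hodgkin–Huxley model and for the Wang–Buzsáki model, on every exponentially stable firing cycle. The accuracy of superposition observed for the latter in [4] cannot be made exact by adjusting conductances or rate functions.

For larger models, Theorem 5 may require more than two pulses. When no gate is instantaneous, a mild condition reduces the number to two.

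**Corollary 2.** *In (11), let $F=J(w)-\sigma(w)v$ with $\sigma>0$, and let $\dot w_j=\alpha_j(v)(1-w_j)-\beta_j(v)w_j$. Suppose that the function $v$ is not a linear combination of $1$ and the rates $\alpha_j,\beta_j$. Then $\Delta_2\not\equiv0$ for current pulses, in every dimension.*

The condition holds, for example, if the rates are bounded as $v\to+\infty$.

*Proof.* If $Z\equiv0$, the other components of the adjoint equation read $\dot Z_j=(\alpha_j+\beta_j)Z_j$. Periodicity then gives $\mathbf Z=0$, contradicting $\mathbf Z\cdot f=\omega$. So $Z\not\equiv0$.

Suppose that $\Delta_2\equiv0$. The model is separable, so (10) and Lemma 1 apply. Choose a linear functional $\ell$ on functions of $v$ with $\ell(v)=1$ and $\ell(1)=\ell(\alpha_j)=\ell(\beta_j)=0$. Applying $\ell$ to (10) shows that each value of
$$
Y(\eta)=\ell\big(Q(\,\cdot+\eta)\big)
$$
is a value of $-\sigma$ on the cycle. Thus $Y$ lies between two negative constants.

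In case (i) of Lemma 1, however, $Y$ is periodic with zero mean. In case (ii) it is affine with nonzero slope. In case (iii) it is a linear combination of $e^{k\eta}$ and $e^{-k\eta}$. Each case is a contradiction. ∎

## V. Conclusion

For analytic oscillators whose pulses are flows, exact superposition is a global property. It requires the cycle to surround a hole in its leaf. Oscillators on the plane with additive pulses have no such hole, and in the neuron models (11) the voltage clamp contracts the cycle. Slow relaxation by itself does not force a correction, as system (4) shows.

The results also connect the correction with the shape of the PRC. In the separable models of Theorem 3, a PRC with two different harmonics already proves that pairs of pulses do not superpose. The surviving curves are sinusoids, for which identical phase oscillators under a common input admit the Watanabe–Strogatz reduction [16].

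Apart from identity (7) and Theorem 4, our results say that the correction is nonzero without estimating its size, and Appendix A shows that it can be of arbitrarily high order. We have not determined whether two pulses always suffice for models (11) with five or more variables that fall outside Corollary 2.

## Appendix A: Planar oscillators with a correction of high order

Fix $k\ge1$ and $\mu>0$. Let $\bar P$ be the flow of $Z=-\sin\varphi$, and put $\rho=1-v^2-w^2$. Define
$$
q=\int_0^v(1-s^2-w^2)^k\,ds,\qquad\psi=\arg(q+iw),\qquad\Theta_0=\bar P_v(\psi).
$$
On the circle $(v,w)=(\cos t,\sin t)$ we have $q=c_k\cos^{2k+1}t$ with $c_k>0$. So $\psi$ is analytic near the circle and has degree one on it. Moreover,
$$
\frac{d\psi}{dt}=\frac{c_k\cos^{2k}t\,\big(\cos^2t+(2k+1)\sin^2t\big)}{q^2+w^2},\qquad
\frac{d\Theta_0}{dt}=\sin\Theta_0\sin t+\bar P'_v(\psi)\frac{d\psi}{dt}.
$$
The flow $\bar P$ preserves the sign of the sine, so $\sin\Theta_0$ has the sign of $\sin t$. The two terms in $d\Theta_0/dt$ are therefore nonnegative and never vanish together. Hence $(\Theta_0,\rho)$ are analytic coordinates near the circle. Since $\partial_vq=\rho^k$,
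$$
\partial_v\Theta_0=Z(\Theta_0)+O(\rho^k). \tag{A1}
$$

Define a field $f_0$ near the circle by $\dot\Theta_0=1$, $\dot\rho=-\mu\rho$. By Cartan's theorem [17], an analytic function on a closed analytic submanifold of $\mathbb R^2$ extends analytically to $\mathbb R^2$. Extend the restriction of $f_0$ to the circle, subtract the extension from $f_0$, divide by $\rho$, and repeat. After $k+1$ steps we obtain an analytic field $f$ on $\mathbb R^2$ with $f=f_0+O(\rho^{k+1})$.

The unit circle is a limit cycle of $f$ with exponent $-\mu$, and $\Theta=\Theta_0+O(\rho^{k+1})$. Thus (A1) holds for $\Theta$ as well. During a train of $n$ pulses $\rho=O(|\varepsilon|)$, so each pulse acts on $\Theta$ by $\bar P_\varepsilon$ up to $O(|\varepsilon|^{k+1})$. Hence $\Delta_n=O(|\varepsilon|^{k+1})$.

For a smooth example, take instead $q=\operatorname{sgn}(v)\,\chi(1-w^2)$, where $\chi$ is smooth, nondecreasing, zero on $(-\infty,1/4]$ and positive at $1$. Near the circle, $q$ is smooth and $\partial_vq=0$. On the circle, $d\psi/dt\ge0$, with strict inequality where $w=0$. So $(\Theta_0,\rho)$ are again coordinates, and (A1) holds without an error term. A smooth extension of $f_0$ to the plane obeys superposition.

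## Appendix B: Proof of Lemma 1

Let $L(d/du)Q=0$ with $L$ a nonzero polynomial. If $Z$ has no zero, $Q$ is periodic, and the equation allows only finitely many Fourier modes. This is case (i).

Otherwise $\theta(u)$ tends to zeros $\theta_\pm$ of $Z$ as $u\to\pm\infty$. Then $|Q|\to\infty$ at both ends, and
$$
Z'(\theta(u))=-Q'(u)/Q(u). \tag{B1}
$$

*At least one of the two zeros is simple.* Reversing $u$ if necessary, assume $Z'(\theta_+)=-k<0$. Integrating $du=d\theta/Z$ gives $u=-k^{-1}\ln|\theta-\theta_+|$ plus a function analytic at $\theta_+$. So $e^{-ku}$ extends to an analytic local coordinate at $\theta_+$, and for large $u$
$$
Q=\sum_{j\ge-1}q_je^{-jku},\qquad q_{-1}\ne0.
$$
The differential equation gives $q_jL(-jk)=0$. The sum is therefore finite, and it represents $Q$ for all $u$.

Let $J$ be the largest index with $q_J\ne0$. Growth at $-\infty$ requires $J\ge1$, and (B1) gives $Z'(\theta_-)=Jk$. Thus $\theta_-$ is also simple. The same expansion at $-\infty$ shows that every exponent of $Q$ is an integer multiple of $Jk$. Since $k$ is an exponent, $J=1$, and $Q$ has the form stated in (iii).

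*Both zeros are multiple.* Let $\theta_+$ have multiplicity $l\ge2$. The operator $\mathcal D=Z\,d/d\theta$ represents $d/du$, so $L(\mathcal D)(\omega/Z)=0$ as a meromorphic germ at $\theta_+$. Write $L(\lambda)=\lambda^sL_1(\lambda)$ with $L_1(0)\ne0$.

The operator $\mathcal D$ raises the order of a germ by at least $l-1\ge1$. Hence $L_1(\mathcal D)$ preserves the order of every nonzero germ and is injective. It follows that $\mathcal D^s(\omega/Z)=0$, so $Q$ is a polynomial. As $u\to+\infty$ we have $|\theta-\theta_+|\asymp u^{-1/(l-1)}$, and so $|Q|\asymp u^{l/(l-1)}$. The exponent must be an integer, which gives $l=2$ and $\deg Q=2$.

In both cases $Q'^2$ is a polynomial in $Q$ of degree at most two. By (B1), $Z'^2$ is a polynomial in $Z$ of degree at most two, first on an arc and then, by analyticity, on the whole circle. Differentiating, we find that $Z''$ is an affine function of $Z$. A nonconstant $2\pi$-periodic solution of such an equation is $A+B\cos m(\varphi-\varphi_*)$. It has a simple zero exactly when $|A|<|B|$, and a multiple zero exactly when $|A|=|B|$. ∎
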